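\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\eps}{\epsilon}

\title{A short proof of the quadratic cost bound for\\ nearly optimal controls of multiscale diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Zhang, Latorre, Pavliotis and Hartmann: a control that stays within a small distance $\delta$ of the optimal feedback exceeds the optimal cost by at most $C\delta^2$. The setting is theirs. A uniformly elliptic diffusion with Lipschitz coefficients is controlled until it leaves a smooth bounded domain, the running cost is a nonnegative Lipschitz function of the state plus half the squared control, and the uncontrolled exit time has a finite exponential moment. The original proof compares three measures on path space. We instead add to the value function a small multiple of the logarithm of the exponential moment, and obtain the estimate, with the same constant, from It\^o's formula. A change of measure is needed only to rewrite the excess cost as a relative entropy.
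\end{abstract}

\section{Introduction}\label{sec:intro}

The optimal feedback of a diffusion with many variables and several time scales can rarely be computed. In practice it is replaced by a feedback derived from a reduced model, and one wants to know how much this adds to the cost. When the running cost is quadratic in the control, an error of size $\delta$ costs $\delta^2/2$ per unit time. On a bounded time horizon this classical observation settles the question; see \cite{FS}, or \cite{Chertkov} for a recent account. If the process runs until it leaves a domain, however, the error may also delay the exit, and the delay has to be bounded uniformly in the scale parameter $\eps$.

Zhang, Latorre, Pavliotis and Hartmann \cite[Thms.~3 and 11]{ZLPH} showed that an exponential moment of the \emph{uncontrolled} exit time $\tau$ suffices. Their setting, recalled in Section~\ref{sec:problem}, is a uniformly elliptic diffusion at inverse temperature $\beta$ in a smooth bounded domain, with running cost $L(z,c)=G(z)+\frac12|c|^2$ and Lipschitz data. Suppose that $0\le G\le M_1$ and that $\bE(e^{\gamma\tau})\le C_1$ without control. If $u$ stays within $\delta<(\gamma/\beta)^{1/2}$ of the optimal feedback, their theorem compares its cost with that of the optimal control $\hat u$:
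\begin{equation}\label{goal}
|J(u)-J(\hat u)|\le C_3\delta^2,\qquad
C_3=\frac1\gamma\Big(1+\frac{\beta M_1}{\gamma}\Big)\log C_1 .
\end{equation}
This article gives a simpler proof of that theorem.

\subsection{The entropy approach: compare path measures}

The proof in \cite[App.~C]{ZLPH}, the only earlier one known to us, works with the laws of the uncontrolled, the optimally controlled and the $u$-controlled process. It identifies the density of the second law relative to the first, and uses it to transfer the exponential moment. It then bounds the entropy of the third law relative to the second by the mean exit time, bounds the mean exit time by the entropy, and solves this pair of inequalities. Finally it identifies the excess cost with $\beta^{-1}$ times the entropy.

The underlying tool is the duality between free energy and relative entropy \cite{DMR,BD}. Versions for unbounded stopping times are developed in \cite[Cor.~4]{BKR} and \cite[Lemma~3.5]{HJSSW}, and related bounds for importance sampling with suboptimal controls can be found in \cite{HSWZ,HR}.

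\subsection{The pointwise approach: add two inequalities}

Let $V$ be the value function, and let $W=\beta^{-1}\log\bE(e^{\gamma\tau})$, computed without control and regarded as a function of the initial point. Write $\cL(c)$ for the generator with control value $c$. If $c$ is within $\delta$ of the optimal feedback, completing a square gives
\[
\cL(c)V\le -L+\frac{\delta^2}{2},\qquad
\cL(c)W\le L-\frac{\gamma}{\beta}.
\]
Add $\kappa=\beta\delta^2/(2\gamma)$ times the second inequality to the first. The constants cancel, and with them every term that would integrate to a multiple of the exit time:
\begin{equation}\label{key}
\cL(c)(V+\kappa W)\le-(1-\kappa)L .
\end{equation}
It\^o's formula now gives $(1-\kappa)J(u)\le V+\kappa W$, and Jensen's inequality turns this into the upper bound in \eqref{goal}. Table~\ref{tab} compares the two proofs. The one thing we need in addition is the smoothness of $W$, which comes from the same argument as the smoothness of $V$.

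\begin{table}[ht]
\centering
\begin{tabular}{l|l}
Step towards \eqref{goal} in \cite{ZLPH} & In this article\\ \hline
Bound on $V$ by H\"older's inequality & Jensen's inequality\\
Girsanov's theorem at the exit time & not needed\\
Density of the optimal path measure & not needed\\
Exponential moment under $\hat u$ (Lemma 9) & not needed\\
Coupled entropy and exit time bounds (Lemma 10) & inequality \eqref{key}\\
Excess cost as an entropy (Theorem 11) & It\^o's formula
\end{tabular}
\caption{The two routes to the cost bound.}\label{tab}
\end{table}

The ingredients have a history. The logarithmic transformation and the completion of the square are classical \cite{Fleming,FS}, and the inequality for $W$ is an infinitesimal form of the easy half of the duality mentioned above. Supersolutions are used to bound the cost of suboptimal feedbacks in exit problems in \cite[Thm.~23]{LHB}. The closest ideas come from deterministic discrete-time control. There \eqref{key} would be called a relaxed dynamic programming inequality \cite{GR}, and it is standard to add to the value function a ``detectability'' function that obeys an inequality like ours for $W$ \cite{GMTT,GPNBD}. In those works such a function is assumed to exist. Our observation is that the exponential moment supplies one, and that it yields exactly the constant $C_3$.

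Section~\ref{sec:problem} sets up the problem and states the cost bound, and Section~\ref{sec:example} tests it on an explicit example. The proofs are in three short appendices. Appendix~\ref{app:linear} derives the properties of $V$ and $W$, Appendix~\ref{app:bounds} proves the cost bound, and Appendix~\ref{app:entropy} puts it in the entropy form of \cite[Thm.~11]{ZLPH}. No result of \cite{ZLPH} is used.

\section{Exit time control problem}\label{sec:problem}

Let $O\subset\R^n$ be a bounded open set, which we may take to be connected. Its boundary is ``sufficiently smooth'' in \cite{ZLPH}; we assume that it is of class $C^{2,\alpha}$ for some $\alpha\in(0,1)$. Consider
\begin{equation}\label{sde}
dz_s=\big(b(z_s)+\sigma(z_s)u_s\big)\,ds+\beta^{-1/2}\sigma(z_s)\,dw_s,
\qquad z_0=z\in O,
\end{equation}
where $\beta>0$, $w$ is an $n$-dimensional Brownian motion, and the vector field $b$ and the $n\times n$ matrix field $\sigma$ are Lipschitz on $\bar O$. Both may depend on the scale parameter $\eps$, which we suppress.

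\subsection*{Cost functional}

Let $\tau=\inf\{s>0: z_s\notin O\}$. A \emph{control} is a progressively measurable $\R^n$-valued process $u$ with locally integrable paths for which \eqref{sde} has a solution up to time $\tau$. Weak solutions are allowed. The cost of $u$ is
\[
J(u)=\bE\int_0^\tau L(z_s,u_s)\,ds,\qquad L(z,c)=G(z)+\tfrac12|c|^2 .
\]
We write $\bE$ for expectation under the control being considered, and $\bE^0_z$ for expectation when $u=0$ and $z_0=z$.

\subsection{Two logarithmic transformations}

We work under the three hypotheses of \cite[Sec.~2.1]{ZLPH}.

\subsubsection*{Assumption 1}
The matrix $a=\sigma\sigma^T$ is uniformly positive definite on $\bar O$.

\subsubsection*{Assumption 2}
The function $G$ is continuous on $\bar O$, its first partial derivatives are bounded, and $0\le G\le M_1$. In particular $G$ is Lipschitz.

\subsubsection*{Assumption 3}
For some $\gamma,C_1>0$ not depending on $\eps$, we have $\bE^0_z(e^{\gamma\tau})\le C_1$ for $z\in O$.

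\medskip
For $c\in\R^n$ put
\[
\cL(c)=\frac1{2\beta}\,a:\nabla^2+(b+\sigma c)\cdot\nabla,\qquad \cL=\cL(0),
\]
and define two functions on $\bar O$ from the uncontrolled process alone:
\[
V(z)=-\frac1\beta\log\bE^0_z\exp\Big(-\beta\int_0^\tau G(z_s)\,ds\Big),
\qquad
W(z)=\frac1\beta\log\bE^0_z\big(e^{\gamma\tau}\big).
\]
The following facts are proved in Appendix~\ref{app:linear}.

\begin{lem}\label{lem}
Under Assumptions 1--3, the functions $V$ and $W$ belong to $C^2(\bar O)$, are nonnegative, and vanish on $\partial O$. Let $\hat c=-\sigma^T\nabla V$, and let $C_3$ be as in \eqref{goal}. Then, in $O$ and for all $c\in\R^n$,
\begin{align}
\cL(c)V&=-L(\cdot,c)+\tfrac12|c-\hat c|^2,\label{V}\\
\cL(c)W&\le L(\cdot,c)-\gamma/\beta,\label{W}\\
V+W&\le\gamma C_3/\beta .\label{size}
\end{align}
\end{lem}

\subsection{Control by an approximate feedback}

Since $\hat c$ is Lipschitz, equation \eqref{sde} with $u_s=\hat c(z_s)$ has a solution up to $\tau$ that is unique, pathwise and in law. We call this control $\hat u$. As in \cite[App.~C]{ZLPH}, another control is compared with the feedback $\hat c$ along its own trajectory.

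\begin{thm}\label{thm}
Under Assumptions 1--3, the control $\hat u$ is optimal and $J(\hat u)=V(z)$. Let $\delta\ge0$ satisfy $\kappa:=\beta\delta^2/(2\gamma)<1$, and let $u$ be a control such that, almost surely, $|u_s-\hat c(z_s)|\le\delta$ for all $s<\tau$. Then $\bE(\tau)<\infty$ and
\begin{equation}\label{main}
0\le J(u)-J(\hat u)=\frac12\,\bE\int_0^\tau|u_s-\hat c(z_s)|^2\,ds
\le\frac{C_3\delta^2}{2(1-\kappa)} .
\end{equation}
In particular, $|J(u)-J(\hat u)|\le C_3\delta^2$ whenever $\delta\le(\gamma/\beta)^{1/2}$.
\end{thm}

Appendix~\ref{app:bounds} contains the proof. The case $\delta=\eps$ is \cite[Thm.~3]{ZLPH}. As in that theorem, the closeness of $u$ to the optimal feedback is a hypothesis, to be checked for the reduced model at hand. The wider range $\kappa<1$ is a by-product, and it can also be extracted from the proof of \cite[Lemma~10]{ZLPH}.

\begin{rem}\label{rem}
Theorem~\ref{thm}, and Theorem~\ref{thm:entropy} below, remain true if the bound in Assumption 3 is required only at the initial point. We check this at the end of Appendix~\ref{app:linear}.
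\end{rem}

\section{A prototypical example}\label{sec:example}

We show that \eqref{main} cannot be improved when $M_1=0$ and Assumption 3 is imposed only at the initial point. Given $\beta,\gamma,\delta>0$ and $C_1>1$, consider
\[
dz_s=(u_s-m)\,ds+\beta^{-1/2}dw_s,\qquad
m=\frac{\gamma}{\beta\delta}+\frac\delta2,\qquad
z_0=\frac{\log C_1}{\beta\delta},
\]
on $O=(0,R)$ with $R>z_0$ and $G=0$. Then $V=0$, $\hat c=0$ and $C_3=\gamma^{-1}\log C_1$. Without control, $\exp(\beta\delta z_t+\gamma t)$ is a positive martingale starting at $C_1$. Since $z_{t\wedge\tau}\ge0$, optional stopping gives $\bE^0_{z_0}(e^{\gamma\tau})\le C_1$ for every $R$.

Now take $u\equiv\delta$, so that $J(u)=\frac12\delta^2\bE(\tau)$. The process is a Brownian motion with drift $\delta-m=-\gamma(1-\kappa)/(\beta\delta)$, where again $\kappa=\beta\delta^2/(2\gamma)$. As $R\to\infty$, $\tau$ increases to the hitting time of $0$. If $\kappa<1$, this time has mean $z_0/(m-\delta)=C_3/(1-\kappa)$, so $J(u)-J(\hat u)$ tends to the right-hand side of \eqref{main}. If $\kappa\ge1$, the mean is infinite and $J(u)\to\infty$.

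\appendix

\section{Linear boundary value problems}\label{app:linear}

We need one result from elliptic theory, the Fredholm alternative \cite[Thm.~6.15]{GT}. Let a second order operator be uniformly elliptic on a bounded $C^{2,\alpha}$ domain, with $C^{\alpha}$ coefficients up to the boundary and a zeroth order term of any sign. If its homogeneous Dirichlet problem has only the zero solution in $C^{2,\alpha}(\bar O)$, then the Dirichlet problem is solvable in $C^{2,\alpha}(\bar O)$ for all $C^{2,\alpha}$ boundary data.

\begin{proof}[Proof of Lemma~\ref{lem}]
Let $k=-\beta G$ or $k=\gamma$. If $h\in C^2(\bar O)$ solves $(\cL+k)h=0$, then by It\^o's formula $h(z_{t\wedge\tau})\exp\int_0^{t\wedge\tau}k(z_s)\,ds$ is a martingale for the uncontrolled process. It is dominated by $\|h\|_\infty e^{\gamma\tau}$, so
\begin{equation}\label{FK}
h(z)=\bE^0_z\Big(h(z_\tau)\exp\int_0^\tau k(z_s)\,ds\Big).
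\end{equation}
Thus zero boundary values force $h=0$, and hence there is a solution $h\in C^{2,\alpha}(\bar O)$ with boundary value $1$. By \eqref{FK} it is positive, and $U=\beta^{-1}\log h$ equals $-V$ for $k=-\beta G$ and $W$ for $k=\gamma$. This gives the regularity and the boundary values. The signs are clear from the definitions.

The chain rule gives $\cL U=-k/\beta-\frac12|\sigma^T\nabla U|^2$. Adding $c\cdot\sigma^T\nabla U$, we get
\[
\cL(c)U=-k/\beta+\tfrac12|c|^2-\tfrac12|c-\sigma^T\nabla U|^2 .
\]
For $k=-\beta G$ this is \eqref{V}. For $k=\gamma$ it implies \eqref{W}, because $G\ge0$. Finally, Jensen's inequality gives
\begin{equation}\label{jensen}
V(z)\le M_1\bE^0_z(\tau),\qquad
\gamma\,\bE^0_z(\tau)\le\beta W(z)\le\log C_1 ,
\end{equation}
so that $V+W\le(M_1/\gamma+1/\beta)\log C_1=\gamma C_3/\beta$.
\end{proof}

The rest of this appendix serves only Remark~\ref{rem}. Suppose that the bound in Assumption 3 holds at the initial point. A uniformly elliptic diffusion enters any given ball in the connected set $O$ before time $\tau$ with positive probability \cite{SV}. By the strong Markov property, the set $S=\{y\in O:\bE^0_y(e^{\gamma\tau})<\infty\}$ therefore meets every such ball. Formula \eqref{FK} holds on the dense set $S$, which still gives uniqueness and hence the two solutions, say $\psi$ for $k=-\beta G$ and $\varphi$ for $k=\gamma$. As in \eqref{jensen}, we have $\varphi\ge1$ and $\varphi^{-\beta M_1/\gamma}\le\psi\le1$ on $S$, and by continuity on $\bar O$. So $V=-\beta^{-1}\log\psi$ and $W=\beta^{-1}\log\varphi$ have the properties in Lemma~\ref{lem}, with \eqref{size} holding at the initial point. That is the only point where \eqref{size} is used.

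\section{Bounds for the cost function}\label{app:bounds}

For any control, any $f\in C^2(\bar O)$ and any $t<\infty$, It\^o's formula gives
\begin{equation}\label{ito}
\bE f(z_{t\wedge\tau})=f(z)+\bE\int_0^{t\wedge\tau}\cL(u_s)f(z_s)\,ds ,
\end{equation}
since the integrand $\beta^{-1/2}\sigma^T\nabla f$ of the stochastic integral is bounded.

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{The upper bound.} If $|c-\hat c|\le\delta$, then \eqref{V} and \eqref{W} give
\[
\cL(c)(V+\kappa W)\le-(1-\kappa)L+\frac{\delta^2}2-\frac{\kappa\gamma}\beta=-(1-\kappa)L .
\]
Apply \eqref{ito} to $f=V+\kappa W\ge0$ and let $t\to\infty$. Monotone convergence yields $(1-\kappa)J(u)\le V(z)+\kappa W(z)$. By \eqref{size},
\begin{equation}\label{upper}
J(u)-V(z)\le\frac{\kappa}{1-\kappa}\big(V(z)+W(z)\big)\le\frac{C_3\delta^2}{2(1-\kappa)} .
\end{equation}

\emph{The identity.} Let $u$ be any control of finite cost. By \eqref{W} and \eqref{ito} with $f=W\ge0$, we have $(\gamma/\beta)\bE(t\wedge\tau)\le W(z)+J(u)$, so $\bE(\tau)<\infty$. Since $V$ is bounded and vanishes on $\partial O$, it follows that $\bE V(z_{t\wedge\tau})\to0$. Hence \eqref{V} and \eqref{ito} with $f=V$ give, as $t\to\infty$,
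\begin{equation}\label{identity}
J(u)=V(z)+\frac12\,\bE\int_0^\tau|u_s-\hat c(z_s)|^2\,ds .
\end{equation}

By \eqref{upper}, this applies to the control in the theorem, and also to $\hat u$, for which $\delta=0$. So $J(\hat u)=V(z)$ is the minimal cost, and \eqref{main} is the combination of \eqref{upper} and \eqref{identity}. If $\delta^2\le\gamma/\beta$, then $2(1-\kappa)\ge1$.
\end{proof}

\section{Entropy form of the bound}\label{app:entropy}

It remains to recognize the middle term of \eqref{main} as a relative entropy. This is the usual Girsanov computation, which we include for completeness. As in \cite[App.~C]{ZLPH}, the control is now adapted to the state, that is, $u_s$ is a nonanticipating functional of the path. Let $\mu_u$ and $\hat\mu$ be the laws of the stopped path $X=(z_{s\wedge\tau})_{s\ge0}$ under $u$ and $\hat u$.

\begin{defn}
If $\mu_u\ll\hat\mu$, the relative entropy is $I(\mu_u\,|\,\hat\mu)=\int\log(d\mu_u/d\hat\mu)\,d\mu_u$.
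\end{defn}

\begin{thm}[{\cite[Thm.~11]{ZLPH}}]\label{thm:entropy}
Under Assumptions 1--3, let $u$ be a control adapted to the state with $|u_s-\hat c(z_s)|\le\delta<(\gamma/\beta)^{1/2}$ for all $s<\tau$. Then
\[
J(u)=J(\hat u)+\beta^{-1}I(\mu_u\,|\,\hat\mu)\le J(\hat u)+C_3\delta^2 .
\]
\end{thm}

\begin{proof}
On the probability space of the $u$-controlled process, with measure $\bP$, set
\[
N_t=\beta^{1/2}\int_0^{t\wedge\tau}\big(u_s-\hat c(z_s)\big)\cdot dw_s,\qquad
D_t=\exp\big(-N_t-\tfrac12\langle N\rangle_t\big).
\]
The integrand is bounded. By Girsanov's theorem \cite[Sec.~3.5]{KS}, $D_t\,d\bP$ is therefore a probability measure under which $w+\beta^{1/2}\int_0^{\cdot\wedge\tau}(u_s-\hat c(z_s))\,ds$ is a Brownian motion on $[0,t]$. Under this measure the state solves \eqref{sde} with the feedback $\hat c$ up to time $t\wedge\tau$. Uniqueness in law gives, for every Borel set $A$ of paths,
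\[
\hat\mu\big(A\cap\{\tau\le t\}\big)=\bE\big(D_\tau\mathbf 1_{\{X\in A,\ \tau\le t\}}\big).
\]
By Theorem~\ref{thm}, $\tau$ is finite under both laws, so $\hat\mu(A)=\bE(D_\tau\mathbf 1_{\{X\in A\}})$.

The variable $D_\tau$ is positive. It is also a function of $X$, because $u$ is adapted to the state and $w$ can be recovered from \eqref{sde} up to time $\tau$. Thus the two laws are equivalent, and $\log(d\mu_u/d\hat\mu)(X)=N_\tau+\frac12\langle N\rangle_\tau$. Since $\bE\langle N\rangle_\tau\le\beta\delta^2\bE(\tau)<\infty$, we have $\bE(N_\tau)=0$, and so
\[
I(\mu_u\,|\,\hat\mu)=\frac\beta2\,\bE\int_0^\tau|u_s-\hat c(z_s)|^2\,ds .
\]
Substituting this in \eqref{main} finishes the proof.
\end{proof}

\end{document}
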